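\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[parfill]{parskip}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\TCA}{\mathrm{TCA}}
\newcommand{\obs}{A^{\mathrm{obs}}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Consensus Ordering Forces a Tree:\\ A Classification of Tensor Completion Rules\\ for Recommendation Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask which tensor completion rules share the consensus ordering guarantee of the unit-consistent algorithm TCA of Nguyen, Truong and Uhlmann. We consider all rules that are linear in the log ratings, ignore labels, are unchanged when a prediction is confirmed, and are unaffected by a newcomer with a single rating. On fully supported tensors we obtain three results: (1) the rules with consensus ordering correspond exactly to weighted rooted trees whose leaves are the modes of the tensor, with TCA as the star tree, (2) unit consistency follows without being assumed, and (3) their least asymptotic error under random effects is the minimum cut of the hypergraph of interaction variances. TCA is therefore the only such rule for matrices, and the only one in any order that treats all modes alike. For three or more modes, the other trees learn context-dependent rankings while keeping the guarantees of TCA and its linear cost per sweep.
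\end{abstract}

\section{Introduction}
A recommendation system (RS) fills in the missing entries of a tensor of ratings whose modes are users, products, features and other contexts. A modest requirement is \emph{consensus ordering}: if two products have been rated by the same users, and all of them prefer the second, then everyone else should be predicted to prefer the second. Nguyen, Truong and Uhlmann~\cite{NTU} proved that their tensor completion algorithm (TCA) has this property along every mode. They derived TCA from \emph{unit consistency} (UC), under which rescaling a slice of the input rescales the same slice of the output.

The guarantee comes with a rigid model. The predictions of TCA are entries of a rank-one tensor, so the predicted ratio between two products is the same for every user and every feature. How much of this rigidity does consensus ordering force? May an RS learn that the ranking of products depends on a feature? May it also learn that the ranking depends on the user?

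In this paper we show that, under four further axioms, it may learn either interaction but not both. In any order $D$, the sets of modes that interact must be pairwise nested or disjoint, so they form a tree. We assume no latent model, no objective function and no unit consistency; all three are derived. Under the strong form of consensus ordering, the rules are in bijection with the $(D-2)$-dimensional space of phylogenetic trees of Billera, Holmes and Vogtmann~\cite{BHV}, and TCA is its origin. The same trees describe differentiable nonlinear rules to first order, and they decide consensus ordering for latent models with arbitrary strictly convex penalties.

\section{Related Works}
Nguyen and Uhlmann proposed consensus ordering as an admissibility criterion~\cite{NU1} and proved it for a shift-consistent method~\cite{NU2}, which is TCA without the logarithm. In~\cite{NU3} they list these as the two methods proved admissible, and describe the criterion as nearly sufficient to determine the solution. The uniqueness theorems of~\cite{NTU,NU1,NU2} say that the output of one algorithm does not depend on its choice of latent vectors. They do not compare different rules. Under our axioms, uniqueness of the rule holds for matrices and fails for every $D\ge3$.

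Pennock, Horvitz and Giles~\cite{PHG} brought social choice axioms to collaborative filtering on matrices, and Lemire~\cite{Lemire} studied scale and translation invariance. Logarithmic least squares has axiomatic characterizations for complete pairwise comparison matrices; see Csat\'o~\cite{Csato} and the work of Fichtner discussed there. We know of no earlier classification for tensors.

Several of our tools are classical. Least-squares completion of additive tables goes back to Yates~\cite{Yates}. Our quadratic rules are best linear unbiased predictors in mixed models~\cite{Robinson}, fitted by backfitting~\cite{GHO}. The projections $P_R$ below and the M\"obius inversion to variance components come from the analysis of variance~\cite{Speed}. That tree-structured covariances give nonnegative prediction weights is known from the theory of ultrametric matrices~\cite{DMS}, and our nonlinear version uses the lattice exchange argument of Topkis~\cite{Topkis}. The main contribution is the converse, which recovers the mixed model and its tree from the axioms.

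\section{Method}
\subsection{Problem Set Up}
Fix $D\ge2$ and write $[m]=\{1,\dots,m\}$. A \emph{format} $n=(n_1,\dots,n_D)$ of positive integers has index set $B=\prod_d[n_d]$. A partial tensor $A$ is a real function on a set $\obs\subseteq B$. Its entries are logarithms of ratings; reading them as raw ratings gives the shift-consistent version of every result. Once a mode $d$ is fixed, $A[a,y]$ denotes the entry with label $a$ in mode $d$ and \emph{position} $y\in\prod_{c\ne d}[n_c]$, and $A[a,\cdot]$ is a \emph{slice}. A tensor is \emph{additive} if it has the form $\sum_d z_d(i_d)$.

\begin{definition}\textbf{Support:}
$A$ is \emph{determined} if no nonzero additive tensor vanishes on $\obs$. It is \emph{fully supported} if each unobserved $i$ is a vertex of a cube $\prod_d\{i_d,i_d'\}$, with $i'_d\neq i_d$ for all $d$, whose other vertices are observed.
\end{definition}

Full support is the condition of~\cite{NTU}, with offsets of either sign allowed. The alternating sum over a cube annihilates every function that omits a mode, so fully supported tensors are determined. A determined tensor stays determined when an entry is revealed, or when a slice with one observed entry is appended.

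A \emph{rule} $F$ assigns to every determined $A$, in every format, a full tensor $F(A)$ that agrees with $A$ on $\obs$. It is \emph{unit consistent} if $F(A+Z)=F(A)+Z$ for additive $Z$. Two slices of one mode are \emph{twins} if they have the same observed positions.

\begin{definition}\textbf{The Five Axioms:}
\begin{enumerate}
\item \emph{Consensus ordering.} In any mode, if slices $a,b$ are twins and $A[a,y]<A[b,y]$ at all observed $y$, then $F(A)[a,y]<F(A)[b,y]$ at all unobserved $y$.
\item \emph{Anonymity.} $F$ commutes with permutations of the labels within each mode.
\item \emph{Self-consistency.} Revealing a missing entry at its predicted value does not change $F(A)$.
\item \emph{Newcomer independence.} Appending, in any mode, a slice with exactly one observed entry does not change the completion of the old slices.
\item \emph{Linearity.} For a fixed format and observed set, $F(A)$ is linear in $A$.
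\end{enumerate}
\emph{Strong consensus} requires the conclusion of Axiom 1 whenever $A[a,y]\le A[b,y]$ at all observed $y$, with at least one inequality strict.
\end{definition}

Axiom 1 is the property of~\cite{NTU}, with the twin hypothesis made explicit as in~\cite[Definition 3.8]{NU1}. Its \emph{weak form} has $\le$ in both hypothesis and conclusion. Shifting slice $b$ by a small constant shows that Axiom 1 is equivalent to its weak form for UC rules, and implies it for linear rules. Axiom 4 reflects that a single rating contains no comparison.

Throughout, TCA means $\TCA(\cdot,k)$ with $k=D-1$. The variants with $k\le D-2$ violate Axiom 1. Indeed, take all $n_d\ge3$, let slice $b$ be $y\mapsto|\{c:y_c\ne1\}|-\frac12$, let all other slices vanish, and erase position $(1,\dots,1)$ in slices $a$ and $b$. This tensor is a sum of two-mode terms, so those variants restore it exactly and reverse the consensus.

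\subsection{Algorithms}
Let $\Hc$ be a family of nonempty subsets of $[D]$ containing $[D]$ and all singletons. It is \emph{laminar} if any two members are nested or disjoint. A latent vector $\theta$ consists of real functions $\theta_S$ on $B_S=\prod_{d\in S}[n_d]$ for $S\in\Hc$, and it represents the tensor $X_\theta[i]=\sum_{S\in\Hc}\theta_S(i_S)$.

\begin{definition}\textbf{Latent Rule:}
For $S\in\Hc$ with $|S|\ge2$, let $\rho_S:\mathbb R\to[0,\infty)$ be strictly convex with $\rho_S(0)=0$. The latent rule returns $X_\theta$, where $\theta$ solves
\begin{equation}\label{program}
\text{minimize}\quad\sum_{S\in\Hc,\,|S|\ge2}\ \sum_{v\in B_S}\rho_S(\theta_S(v))\qquad\text{subject to}\quad X_\theta=A\text{ on }\obs .
\end{equation}
\end{definition}

Let $\Sc=\{S\subset[D]:2\le|S|\le D-1\}$. Given weights $t\in[0,\infty]^{\Sc}$, we put $t_{[D]}=1$, $t_{\{d\}}=\infty$ and $\Hc(t)=\{S:t_S>0\}$. We use $1/\infty=0$ and $1/0=\infty$. We call $t$ \emph{finite} if it is finite on $\Sc$, and a \emph{tree} if $\Hc(t)$ is laminar. In the latter case $\Hc(t)$, ordered by inclusion, is a rooted tree with the modes as leaves, and $t$ gives the lengths of its internal edges.

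For finite $t$, let $\TCA_t$ be the latent rule on $\Hc(t)$ with $\rho_S(s)=s^2/t_S$. For general $t$, replace the infinite weights on $\Sc$ by $s$ and let $s\to\infty$; Lemma~\ref{energy} shows that the limit exists. For $t=0$, problem (\ref{program}) is an additive least-squares fit. Its normal equations say that the observed residuals sum to zero in every slice, which is the normalization of~\cite{NTU}. Thus $\TCA_0=\TCA$.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{Determined tensor $A$ and finite tree $t$.}
\KwOut{Latent vector $\theta$; a missing entry $i$ is predicted as $\sum_{S\neq[D]}\theta_S(i_S)$.}
\textbf{Step 1: Initialization.} Set $\theta\leftarrow0$ and $r\leftarrow A$ on $\obs$.\;
\textbf{Step 2: Sweep.}\;
\For{$S\in\Hc(t)\setminus\{[D]\}$ and $v\in B_S$ with $C=\{i\in\obs:i_S=v\}\ne\emptyset$}{
$\Delta\leftarrow\big(\sum_{i\in C}r[i]-\theta_S(v)/t_S\big)\big/\big(|C|+1/t_S\big)$\;
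$\theta_S(v)\leftarrow\theta_S(v)+\Delta$, and $r[i]\leftarrow r[i]-\Delta$ for $i\in C$\;}
\textbf{Step 3: Convergence.} Repeat Step 2 until the updates are below a tolerance.\;
\caption{Tree Completion Algorithm}\label{alg}
\end{algorithm}

Algorithm~\ref{alg} is the Gauss--Seidel method for (\ref{program}) after eliminating $\theta_{[D]}=r$. This method converges for every consistent positive semidefinite system with positive diagonal~\cite{Keller}. A tree has at most $2D-1$ members, so a sweep costs $O(D|\obs|)$ once the sets $C$ are indexed. We make no claim about the number of sweeps.

\subsection{Theoretical Analyses}
\subsubsection{Uniqueness and Unit Consistency}
\begin{theorem}\label{basic}\textbf{Uniqueness and Unit Consistency:}
Every latent rule has a unique output on determined tensors. It is unit consistent and satisfies Axioms 2--4.
\end{theorem}
\begin{proof}
Call $(\theta_S)_{|S|\ge2}$ the penalized part of $\theta$. The feasible penalized parts form a nonempty affine space on which the objective is strictly convex and coercive, so the optimal one is unique. It fixes the remaining additive tensor on $\obs$, and hence everywhere.

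Anonymity is clear, and UC holds because additive tensors cost nothing. Revealing a predicted entry shrinks the feasible set but keeps the minimizer, which gives self-consistency. Now append a newcomer in mode $d$. Any feasible vector for the larger problem restricts to one for the smaller problem at no greater cost. Conversely, any feasible vector extends at equal cost: set the new penalized coordinates to zero and fit the one new entry with $\theta_{\{d\}}$. So a minimizer extends to a minimizer.
\end{proof}

Let $J_d$ average a tensor over mode $d$. The operators
\[
P_R=\prod_{d\in R}(I-J_d)\prod_{d\notin R}J_d,\qquad R\subseteq[D],
\]
are mutually orthogonal projections with sum $I$. The tensors depending only on $i_S$ form the range of $\sum_{R\subseteq S}P_R$. Define
\begin{equation}\label{lambda}
N_S=\prod_{d\notin S}n_d,\qquad \lambda_R(n)=\sum_{S\in\Hc(t),\,S\supseteq R}t_SN_S,\qquad E_t(X)=\sum_R\frac{\|P_RX\|^2}{\lambda_R(n)} .
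\end{equation}

\begin{lemma}\label{energy}\textbf{Energy Form:}
Let $t\in[0,\infty]^{\Sc}$.
\begin{enumerate}
\item[(a)] Deleting a slice does not increase $E_t$. Every tensor extends by one slice with equal energy, even if one new entry is prescribed.
\item[(b)] $\TCA_t$ exists, is unit consistent, and satisfies Axioms 2--5. Its output minimizes $E_t$ among the completions of $A$.
\item[(c)] This minimizer is unique if $t$ is finite or $A$ is fully supported.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\Phi(\theta)=\sum_{S\in\Hc(t)}\|\theta_S\|^2/t_S$. The tensor $i\mapsto\theta_S(i_S)$ has squared norm $N_S\|\theta_S\|^2$. Hence minimizing $\Phi$ subject to $X_\theta=X$ splits over $R$: we minimize $\sum_{S\supseteq R}\|w_S\|^2/(t_SN_S)$ subject to $\sum_{S\supseteq R}w_S=P_RX$. The minimum is $\|P_RX\|^2/\lambda_R$, by Cauchy--Schwarz if $\lambda_R<\infty$ and trivially otherwise. So $E_t(X)=\min\{\Phi(\theta):X_\theta=X\}$. Part (a) now follows by restricting and extending $\theta$ as in Theorem~\ref{basic}.

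For finite $t$, part (b) follows from Theorem~\ref{basic} and the linearity of least squares. In general, let $\Psi(\theta)$ be the sum of $\|\theta_S\|^2$ over $S\in\Sc$ with $t_S=\infty$. Let $\theta^s$ be a feasible minimizer of $\Phi+\Psi/s$, and let $\theta^*$ minimize $\Psi$ among the feasible minimizers of $\Phi$. The penalized part of $\theta^*$ is unique, and comparison gives
\[
\Psi(\theta^s)\le\Psi(\theta^*),\qquad \Phi(\theta^s)\le\Phi(\theta^*)+\Psi(\theta^*)/s .
\]
So the penalized parts of $\theta^s$ are bounded, and their only limit point is that of $\theta^*$. Since $A$ is determined, $X_{\theta^s}\to X_{\theta^*}$, which minimizes $E_t$. The limit is linear in $A$, and the other properties pass to it as identities between linear maps.

For (c), the difference $Z$ of two minimizers vanishes on $\obs$ and has $E_t(Z)=0$. If $t$ is finite, then $Z$ is additive and hence zero. In all cases $P_{[D]}Z=0$, so $Z$ is a sum of functions that each omit a mode, and full support gives $Z=0$.
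\end{proof}

\subsubsection{Consensus Ordering}
\begin{theorem}\label{consensus}\textbf{Consensus Ordering for Latent Rules:}
Whatever its penalties, a latent rule satisfies consensus ordering in mode $d$ if and only if the members of $\Hc$ containing $d$ form a chain. It therefore satisfies Axiom 1 if and only if $\Hc$ is laminar. For a finite tree $t$, the rule $\TCA_t$ satisfies strong consensus.
\end{theorem}
\begin{proof}
Suppose those members are $\{d\}=S_0\subset\dots\subset S_m=[D]$. Form a rooted tree whose vertices at level $j$ are the elements of $B_{S_j\setminus d}$, with parents given by restriction. Its leaves are the positions $y$. For a label $a$ and a vertex $v$ at level $j$, put
\[
u_a(v)=\sum_{l\le j}\theta_{S_l}(a,v_{S_l\setminus d}).
\]
This is an invertible change of the latent coordinates that carry label $a$ in mode $d$. We have $X_\theta[a,y]=u_a(y)+g(y)$, where $g$ collects the sets that omit $d$. The cost of these coordinates is the sum over the edges of $\rho_{S_j}(u_a(\text{child})-u_a(\text{parent}))$, with $j$ the level of the child.

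Let $a,b$ be twins with $A[a,\cdot]\le A[b,\cdot]$, and let $\theta$ be optimal. Replace $(u_a,u_b)$ by $(\min(u_a,u_b),\max(u_a,u_b))$. Nothing changes at observed leaves, so the new vector is feasible. On each edge, the two new increments lie between the two old ones and have the same sum. By convexity the cost does not increase. Since the output is unique, its slice $a$ is at most its slice $b$. This is the weak form, and UC gives the strict form.

For quadratic penalties, optimality makes $u=u_b-u_a$ harmonic, with edge conductances $1/t_{S_j}$, at every vertex except the observed leaves. These vertices form a connected set adjacent to every observed leaf. If $u$ is nonnegative and not identically zero on the observed leaves, the strong maximum principle makes it positive at every other vertex. This is strong consensus.

Conversely, let $S,T\in\Hc$ contain $d$, with $e\in S\setminus T$ and $f\in T\setminus S$. Take $n_d=2$, $n_e=n_f=N$ and all other extents $1$. Index entries by $(a,j,k)$ and observe
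\[
A[1,j,k]=0,\qquad A[2,j,k]=1-\one_{j=1}-\one_{k=1}\ge0\qquad\text{for }(j,k)\ne(1,1).
\]
This tensor is determined for $N\ge2$. It has a feasible latent vector of cost $\rho_S(-1)+\rho_T(-1)$, independent of $N$. Let $X$ be the output, and let $r$ be the sum of the optimal $\theta_R$ over $R\supseteq\{d,e,f\}$. Then $r$ vanishes at the two missing entries, since those coordinates occur in no constraint. Each entry with $|r|>1/7$ costs at least a fixed positive amount, so the number of such entries is bounded in $N$. For large $N$ we can therefore choose $j,k\ge2$ with $|r|\le1/7$ at the six observed vertices of $\{1,2\}\times\{1,j\}\times\{1,k\}$. The alternating sum of $X-r$ over this cube is zero, whence
\[
\big|X[2,1,1]-X[1,1,1]+1\big|\le 6/7 .
\]
Thus $X[2,1,1]<X[1,1,1]$, which violates the weak form.
\end{proof}

\subsubsection{Classification}
Call $t$ \emph{reduced} if no $S\in\Sc$ with $t_S>0$ lies strictly inside a set of infinite weight. Such a weight $t_S$ would not affect $E_t$. Every finite $t$ is reduced.

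\begin{theorem}\label{main}\textbf{Classification by Trees:}
\begin{enumerate}
\item[(a)] For every tree $t$, the rule $\TCA_t$ satisfies the five axioms.
\item[(b)] If $F$ satisfies the five axioms, there is a unique reduced tree $t$ such that $F=\TCA_t$ on all fully supported tensors. In particular, $F$ is unit consistent on them.
\item[(c)] This $t$ is finite if and only if $F$ satisfies strong consensus. In that case $F=\TCA_t$ on all determined tensors.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemma~\ref{energy} and Theorem~\ref{consensus}, because the weak form of consensus ordering passes to limits. Now let $F$ satisfy the five axioms. Call a format \emph{large} if all $n_d\ge3$. Steps 1--6 concern large formats.

\textbf{Step 1: One missing entry.} Define a matrix $Q=Q_n$ with unit diagonal by
\[
(QX)[x]=X[x]-F(X\text{ with entry }x\text{ erased})[x].
\]
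By anonymity, $Q(x,x')$ depends only on $\{d:x_d=x'_d\}$. So $Q$ is a polynomial in the $J_d$, and $Q=\sum_Rq_RP_R$ for unique real numbers $q_R=q_R(n)$. Self-consistency lets us reveal all predicted entries but one, which gives
\begin{equation}\label{harm}
(QF(A))[x]=0\qquad\text{for every determined $A$ and every }x\notin\obs .
\end{equation}
For a fixed mode $d$ and $R\not\ni d$, let $\bar P_R$ be the analogous projection acting on slices. If $\bar X$ is the mean of the slices of $X$, then
\begin{equation}\label{slice}
(QX)[a,\cdot]=\sum_{R\not\ni d}\bar P_R\Big(q_R\bar X+q_{R\cup d}\big(X[a,\cdot]-\bar X\big)\Big).
\end{equation}

\textbf{Step 2: $q_R=0$ for $|R|\le1$.} Fix $d$ and a position $y_0$. Let $A$ be observed and zero on its first $n_d-1$ slices, and let its last slice contain only the entry $1$ at $x_0=(n_d,y_0)$. Put $X=F(A)$ and $h=X[n_d,\cdot]$.

First erase from $A$ all of slice $n_d-1$ except position $y_0$. The first $n_d-1$ slices still form a determined zero tensor. By newcomer independence and linearity the erased entries are predicted as zero, so by self-consistency the completion is still $X$. The last two slices are now twins, and consensus ordering gives $h>0$.

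Next erase from $A$, instead, any single entry $x$ of the first $n_d-1$ slices. Those slices remain fully supported, so the same reasoning shows that the completion is $X$. By (\ref{harm}), $(QX)[x]=0$. Applying (\ref{harm}) to $A$ itself, we conclude that $QX=\kappa_d\one_{x_0}$ for a scalar $\kappa_d$.

Suppose $\kappa_d\ne0$. As $P_R\one_{x_0}\neq0$, both $q_R$ and $P_RX$ are nonzero for every $R$. In particular $\bar P_Rh\ne0$ for $R\not\ni d$. On the first slice, (\ref{slice}) reads $\sum_{R\not\ni d}(q_R-q_{R\cup d})\bar P_Rh=0$, so $q_R=q_{R\cup d}$. Moreover $Q$ is invertible, so $\kappa_c\ne0$ for every mode $c$, and the same conclusion holds in every mode. Hence all $q_R$ are equal and $Q=I$. Then (\ref{harm}) makes $h$ vanish off $y_0$, a contradiction.

So $QX=0$. Since $h$ has positive mean, $P_\emptyset X$ and $P_{\{d\}}X$ are nonzero, and $q_\emptyset=q_{\{d\}}=0$. Consequently every slice of every tensor in the range of $Q$ sums to zero.

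\textbf{Step 3: Laplacians.} By a Laplacian we mean a symmetric matrix with zero row sums and nonpositive off-diagonal entries, that is, the Laplacian of a weighted graph. Put
\[
L_d=\sum_{R\not\ni d}q_{R\cup d}\bar P_R .
\]
This matrix is symmetric, has zero row sums by Step 2, and has a constant diagonal $\ell_d$. Take a tensor missing only $(a,y)$ and $(b,y)$, which is fully supported, and let $\delta$ be completed slice $b$ minus completed slice $a$. By (\ref{harm}) and (\ref{slice}), $(L_d\delta)(y)=0$. Choose the observed part of $\delta$ to be the indicator of a position $y'\ne y$. The weak form of consensus ordering gives
\begin{equation}\label{sign}
L_d(y,y')=-\ell_d\,\delta(y),\qquad\delta(y)\ge0 .
\end{equation}
So $L_d$ or $-L_d$ is a Laplacian.

A nonzero Laplacian cannot annihilate the range of $\bar P_{[D]\setminus d}$. Its kernel consists of functions that are constant along every edge. That range contains all products of mean-zero functions of the single modes, and these separate any two positions because all $n_c\ge3$. Since $Q\ne0$, some $L_d$ is nonzero, and therefore $q_{[D]}\ne0$. From now on we rescale $Q$ so that $q_{[D]}=1$, which preserves (\ref{harm}). Every $L_d$ then has the eigenvalue $1$, so it is a Laplacian. In particular all $q_R\ge0$.

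\textbf{Step 4: Changing the format.} Let $m=n_d$, and let $n'$ be $n$ with $n_d$ replaced by $m+1$. Fix $x$, and let $X$ be any tensor of format $n$ with $(Q_nX)[x]=0$. Erase $x$, append a newcomer in mode $d$, and let $X'$ be the completion. By newcomer independence, $X'$ extends $X$. By (\ref{harm}), $Y=Q_{n'}X'$ vanishes at $x$ and at all but one entry of the new slice. By Step 2 it vanishes on the whole new slice.

Fix $R\not\ni d$, and put $\alpha=q_R(n')$, $\beta=q_{R\cup d}(n')$ and $\xi_a=\bar P_RX'[a,\cdot]$. Let $\bar\xi$ and $\bar\xi'$ be the means of $\xi_a$ over $a\le m$ and over $a\le m+1$. Then $\bar P_RY[a,\cdot]=\alpha\bar\xi'+\beta(\xi_a-\bar\xi')$. Since $\xi_{m+1}-\bar\xi'=m(\bar\xi'-\bar\xi)$, the vanishing at $a=m+1$ says that $(\alpha+m\beta)\bar\xi'=m\beta\bar\xi$. For $a\le m$ we obtain
\[
\bar P_RY[a,\cdot]=\gamma\bar\xi+\beta(\xi_a-\bar\xi),\qquad\gamma=\frac{(m+1)\alpha\beta}{\alpha+m\beta},
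\]
with $\gamma=0$ if $\alpha=\beta=0$. So on the old slices $Y=\tilde QX$, where $\tilde Q$ has coefficients $\tilde q_R=\gamma$ and $\tilde q_{R\cup d}=\beta$.

Row $x$ of $\tilde Q$ thus vanishes on the kernel of row $x$ of $Q_n$, and is a multiple of that row. Both matrices are invariant under relabeling and have top coefficient $1$, so $\tilde Q=Q_n$. In terms of $\mu_R=1/q_R\in(0,\infty]$, this says that for $d\notin R$,
\begin{equation}\label{rec}
\mu_{R\cup d}(n)=\mu_{R\cup d}(n'),\qquad (m+1)\,\mu_R(n)=m\,\mu_R(n')+\mu_{R\cup d}(n).
\end{equation}

\textbf{Step 5: The weights.} Let $\Fc(n)=\{R:\mu_R(n)<\infty\}$. By (\ref{rec}), $\Fc(n)$ is closed under supersets and is contained in $\Fc(n')$. Since $\Fc(n')$ is also closed under supersets, (\ref{rec}) gives the reverse inclusion. So $\Fc$ does not depend on $n$. It contains $[D]$ and no singleton. For $S\in\Fc$ define
\[
\tau_S(n)=\sum_{R\supseteq S}(-1)^{|R\setminus S|}\mu_R(n),\qquad\text{so that}\qquad\mu_R=\sum_{S\supseteq R}\tau_S\quad(R\in\Fc).
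\]
If $d\in S$, then $\tau_S$ does not depend on $n_d$. If $d\notin S$, then $\tau_S$ is a signed sum of differences $\mu_R-\mu_{R\cup d}$, and (\ref{rec}) says that $(\mu_R-\mu_{R\cup d})/n_d$ does not depend on $n_d$. Hence $\tau_S=t_SN_S$ for constants $t_S$, with $t_{[D]}=1$. As all extents tend to infinity, $\mu_S/N_S\to t_S$, so $t_S\ge0$.

For $S\in\Sc\setminus\Fc$, set $t_S=\infty$ if $S$ is maximal among the sets outside $\Fc$, and $t_S=0$ otherwise. Then $t$ is reduced, and $\mu_R(n)=\lambda_R(n)$ for every $R$. That is,
\begin{equation}\label{QE}
\langle X,QX\rangle=E_t(X).
\end{equation}

\textbf{Step 6: The weights form a tree.} Suppose $S,T\in\Hc(t)$, with $d\in S\cap T$, $e\in S\setminus T$ and $f\in T\setminus S$. Since $t$ is reduced, $U=S\cup T$ lies in $\Fc$. Take $n_e=n_f=4N$ and all other extents $4$. In each mode $c$ choose functions $\chi_c,\psi_c$ with values $\pm1$ such that $\chi_c$, $\psi_c$ and $\chi_c\psi_c$ have mean zero. Put
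\[
g(y)=\prod_{c\in S\setminus d}\chi_c(y_c),\qquad g'(y)=\prod_{c\in T\setminus d}\psi_c(y_c).
\]
Then $g$, $g'$ and $gg'$ are eigenvectors of $L_d$ of equal norm, with eigenvalues $q_S$, $q_T$ and $q_U$. For a function with values $\pm1$, the quadratic form of $L_d$ is four times the weight of the edges across which it changes sign. Wherever $gg'$ changes sign, so does $g$ or $g'$. Therefore
\[
q_U\le q_S+q_T\le\frac1{4Nt_S}+\frac1{4Nt_T},
\]
where the last step uses (\ref{lambda}) with $f\notin S$ and $e\notin T$. But $q_U$ is positive, and it does not depend on $N$ because $e,f\in U$. Letting $N\to\infty$ gives a contradiction.

\textbf{Step 7: Conclusion.} In a large format, (\ref{harm}) and (\ref{QE}) say that $F(A)$ minimizes $E_t$ among the completions of $A$. In any other format, append newcomers to obtain $A'$ of large format. By Lemma~\ref{energy}(a), each completion $Z$ of $A$ extends to a completion $Z'$ of $A'$ of equal energy. Since $F(A')$ extends $F(A)$,
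\[
E_t(F(A))\le E_t(F(A'))\le E_t(Z')=E_t(Z).
\]
By Lemma~\ref{energy}(c), $F(A)=\TCA_t(A)$ whenever $A$ is fully supported or $t$ is finite.

For uniqueness, the action of any $\TCA_t$ on tensors with one missing entry determines the form $E_t$ in each large format, because $\lambda_{[D]}=1$. It thus determines all $\lambda_R$, and the inversion in Step 5 recovers a reduced $t$ from them.

Finally, strong consensus makes $\delta(y)>0$ in (\ref{sign}). The graph of each $L_d$ is then complete, so $q_R>0$ for all $|R|\ge2$ and $t$ is finite. The converse follows from Theorem~\ref{consensus}.
\end{proof}

The finite trees form the tree space of~\cite{BHV}, a union of $(2D-3)!!$ orthants of dimension $D-2$. It is a point for $D=2$, three rays for $D=3$, and the cone over the Petersen graph for $D=4$.

\section{Recommendation System Procedure}
Theorem~\ref{main} first identifies the settings in which there is nothing to choose.

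\begin{corollary}\textbf{Characterization of TCA:}
For $D=2$, TCA is the only rule satisfying the five axioms. For every $D$, it is the only such rule that also commutes with permutations of the modes.
\end{corollary}
\begin{proof}
For $D=2$ the family $\Sc$ is empty. In the second case, uniqueness makes $t$ invariant under permutations of the modes. Exchanging an element of $S\in\Sc$ with an element outside $S$ gives a set that is neither nested with $S$ nor disjoint from it. So $t=0$, and Theorem~\ref{main}(c) applies.
\end{proof}

\begin{corollary}\textbf{Procedure for a 3D Tensor:}
On fully supported user--feature--product tensors, a rule satisfying the five axioms is either TCA, or $\TCA_t$ with a positive weight on exactly one pair of modes.
\end{corollary}
\begin{proof}
Any two distinct pairs in $[3]$ overlap without being nested.
\end{proof}

The new rules do use the features. Suppose $m$ users give all the ratings $A[u,f,p]=(-1)^{f+p}$ for $f,p\in\{1,2\}$, and a newcomer gives one rating. Put weight $s$ on the feature--product pair. The minimization in Lemma~\ref{energy} splits the data between that pair and $[D]$ in the ratio $ms:1$. The newcomer's predicted slice is therefore a constant plus $\frac{ms}{1+ms}(-1)^{f+p}$. For $s>0$ the preferred product changes with the feature, as it does in the data. TCA predicts a tie.

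\begin{corollary}\textbf{Nonlinear Rules:}
Let $F$ be unit consistent and satisfy Axioms 1--4. Suppose that, for every observed set, $F(0)=0$ and $F$ is differentiable at $0$. Then there is a unique reduced tree $t$ such that $F(A)=\TCA_t(A)+o(\|A\|)$ as $A\to0$ on every fully supported observed set.
\end{corollary}
\begin{proof}
The derivative $A\mapsto\lim_{s\downarrow0}F(sA)/s$ is a linear rule. It inherits UC, anonymity, newcomer independence and the weak form of consensus ordering. It is self-consistent by the chain rule. Theorem~\ref{main} applies to it.
\end{proof}

\section{Results and Discussion}
The classification lets us compute the best accuracy over all rules at once. In format $(N,\dots,N)$, let $X[i]=\sum_{S\ne\emptyset}\eta_S(i_S)$, where the variables $\eta_S(v)$ are uncorrelated with mean zero and variance $\sigma_S^2$. Erase one entry. The \emph{risk} of a rule is the limit of its mean squared error at that entry as $N\to\infty$.

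\begin{theorem}\textbf{Price of Consensus Ordering:}
The least risk among rules satisfying the five axioms is
\[
\min_{\emptyset\ne W\subsetneq[D]}\ \ \sum_{S:\ S\cap W\ne\emptyset,\ S\setminus W\neq\emptyset}\sigma_S^2 .
\]
The risk of TCA is $\sum_{|S|\ge2}\sigma_S^2$. A rule satisfying only Axioms 2--5 can have risk $\sigma_{[D]}^2$.
\end{theorem}
\begin{proof}
By Theorem~\ref{main} it suffices to consider the rules $\TCA_t$. The error at $x$ is $(QX)[x]/Q(x,x)$, where $q_R=1/\lambda_R\in[0,1]$. The diagonal entries of $P_R$ equal $(N-1)^{|R|}/N^D$, so $Q(x,x)\to1$. The covariance of $X$ is $\sum_S\sigma_S^2N^{D-|S|}\sum_{R\subseteq S}P_R$. Hence
\[
\mathbb E\,(QX)[x]^2=\sum_{R\neq\emptyset}q_R^2(N-1)^{|R|}\sum_{S\supseteq R}\sigma_S^2N^{-|S|}=\sum_{R\ne\emptyset}q_R^2\sigma_R^2+O(1/N).
\]
By (\ref{lambda}), $q_R\to0$ if $R$ lies in a member of $\Hc(t)\setminus\{[D]\}$, and $q_R=1$ otherwise. For a tree, the maximal such members partition $[D]$ into at least two blocks. The risk is the sum of $\sigma_R^2$ over the sets lying in no block. Merging blocks does not increase this sum, and every partition into two blocks comes from a tree. This proves the first claim. The other two follow from $t=0$ and from $t_S=1$ for all $S\in\Sc$.
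\end{proof}

For $D=3$, the best rule therefore removes the largest of the three pair variances from the error and must keep the other two.

None of the five axioms can be dropped from Theorem~\ref{main}. For $D=3$, each of the following rules satisfies the other four but differs from every tree rule.
\begin{enumerate}
\item Without consensus ordering, take $\TCA_t$ for a finite $t$ that is not a tree.
\item Without anonymity, fit an additive tensor by least squares with weight $i_1i_2i_3$ on entry $i$. Twin slices have proportional weights, so their predicted difference is a weighted mean of their observed differences.
\item Without self-consistency, average the tree rules with $t_{\{1,2\}}=1$ and with $t_{\{1,3\}}=1$. Then two pair coefficients of $Q$ are below $q_{[3]}$, which happens for no tree.
\item Without newcomer independence, minimize $\|P_{[3]}X\|^2+\frac12\sum_{|R|=2}\|P_RX\|^2$. Here $L_d=\frac12\sum_{c\ne d}(I-J_c)$ is the Laplacian of a connected graph, so the maximum principle gives consensus ordering.
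\item Without linearity, take a laminar latent rule with penalties $s^4$.
\end{enumerate}

\section{Conclusion and Future Work}
Consensus ordering and four further axioms determine tensor completion on fully supported tensors up to the choice of a weighted tree on the modes. They imply unit consistency there, single out TCA among mode-symmetric rules, and fix the best attainable risk as a minimum cut. Two questions remain open. When some weights are infinite, our proof shows that the rule minimizes $E_t$ on every determined tensor, but it does not classify how ties are broken without full support. For general nonlinear rules the classification holds only to first order, and we do not know how much more such rules can learn far from rank-one data.

\end{document}
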